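# TESTING LOCAL WEAK MINIMA OF POLYNOMIAL VECTOR PROBLEMS ON AFFINE SECTIONS

Claude

*Autonomous unpublished manuscript*

**RÉSUMÉ.** On considère des critères polynomiaux de degrés au plus $d_1,\dots,d_m$ sur un polyèdre de $\mathbf R^n$, avec l'ordre produit. On détermine le plus petit entier $k$ tel qu'un point qui est un minimum local faible sur toutes les sections affines de dimension $k$ le contenant soit un minimum local faible. Si $\sum(d_i-1)\le 2$, on a $k\le5$ et on donne sa valeur exacte, ainsi qu'une condition nécessaire et suffisante d'ordre six. Dans tous les autres cas $k=n$.

**ABSTRACT.** A local weak minimum in all directions need not be a local weak minimum. For polynomial objectives of degrees at most $d_1,\dots,d_m$ on a polyhedron of $\mathbf R^n$, with the componentwise order, we find the least $k$ such that local weak minimality on all $k$-dimensional affine sections through a point implies local weak minimality. If $\sum(d_i-1)\le2$, then $k\le5$ for every $n$. We give its exact value, and a necessary and sufficient optimality condition of order six. In all other cases $k=n$. In particular, for every $n\ge2$, three quadratic functions can have a local weak minimum on every hyperplane through a point without having one in $\mathbf R^n$.

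**1. Introduction.** In the last section of [Malivert], a point is called a local weak minimum in all directions when no half-line issuing from it improves all the objectives near that point. Second order conditions are shown to imply this property, and the passage to local weak minimality is then considered. An example of Peano [Genocchi/Peano] shows that the two notions differ. We ask what happens when half-lines are replaced by planes, or by affine sections of some other fixed dimension. For polynomial data we give the exact dimension needed, in terms of the degrees.

Two positive results are known, both for a single objective. For a quadratic function on a polyhedron half-lines suffice [Majthay], [Contesse]. For a cubic function without constraints, a point which is not a local minimum admits a descent parabola, so planes suffice [Ahmadi/Zhang]. The latter is the closest earlier work. We do not know of a corresponding result for a constrained cubic or for several nonlinear objectives. Problems with a fixed number of quadratic functions are tractable in other respects [Bienstock], so one might expect the required dimension to depend only on their number. This is true for two quadratic functions and false for three.

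In the second section we prove some reduction lemmas on polytopes. In the third we deduce the sufficient conditions. The fourth section contains the examples showing that they cannot be improved. The last one deals with nonlinear inequality constraints and with Banach spaces.

Unless otherwise specified, $f=(f_1,\dots,f_m):\mathbf R^n\to\mathbf R^m$ is polynomial and $\Omega\subset\mathbf R^n$ is a closed convex polyhedron. Inequalities between vectors, strict or not, are componentwise. We consider the problem
$$\min\{f(x)\mid x\in\Omega\}.\tag{$\mathcal P$}$$
A point $x_0\in\Omega$ is a *local weak minimum* if no $x\in\Omega$ near $x_0$ satisfies $f(x)<f(x_0)$. It is a *local weak minimum in dimension $k$* if it is a local weak minimum on $\Omega\cap(x_0+V)$ for every linear subspace $V$ with $\dim V\le k$. The neighborhood may depend on $V$. For $k=1$ this is the notion of [Malivert, § 4].

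Let $d=(d_1,\dots,d_m)$ with $d_i\ge1$, and let $b\ge0$. The problem is of *type* $(d,b)$ if $\deg f_i\le d_i$ for all $i$ and $\Omega$ is defined by at most $b$ affine inequalities. We denote by $\kappa_n(d,b)$ the least $k\ge1$ such that, for all problems of this type in $\mathbf R^n$, every local weak minimum in dimension $k$ is a local weak minimum. We set
$$e(d)=\sum_{i=1}^m(d_i-1),\qquad a=\operatorname{card}\{i\mid d_i=1\}.$$

**1.1 THEOREM.** *(i) If $e(d)\ge3$, then $\kappa_n(d,b)=n$.*

*(ii) If $e(d)\le2$, then $\kappa_n(d,b)=\min(n,\kappa)$, where $\kappa=1$ if $e(d)=0$, and otherwise $\kappa$ is given by the following table.*

| degrees $d_i>1$ | $a=b=0$ | $a=0,\ b\ge1$ | $a=1,\ b=0$ | $a\ge1,\ a+b\ge2$ |
|---|---|---|---|---|
| $2$ | 1 | 1 | 2 | 2 |
| $3$ | 2 | 3 | 3 | 4 |
| $2,2$ | 3 | 4 | 4 | 5 |

The results recalled above are the first two entries of the first row and the first entry of the second row.

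**1.2 THEOREM.** *If $e(d)\le2$, a point $x_0\in\Omega$ is a local weak minimum of a problem of type $(d,b)$ if and only if*
$$\liminf_{x\to x_0,\ x\in\Omega\setminus\{x_0\}}\ \frac{\max_i\,[f_i(x)-f_i(x_0)]}{\|x-x_0\|^6}\ \ge\ 0.$$
*The exponent $6$ cannot be lowered, either for one cubic or for two quadratic objectives, already when $b=1$. If $e(d)\ge3$, no exponent independent of $n$ gives such a characterization.*

We may suppose $x_0=0$ and $f(0)=0$, and replace $\Omega$ by its tangent cone at $0$. Given a mapping $\Phi$ with $\Phi(0)=0$, a *descent point* is a point where $\Phi<0$. We say that $\Phi$ *descends on* a set $T$ if $T$ contains descent points arbitrarily close to $0$. If $\Phi$ descends on a finite union, it descends on one of its members.

**2. Reduction lemmas.** We use the inequality of [Hoffman]: for each matrix $A$ there is $M_0$ such that
$$\operatorname{dist}(x,\{y\mid Ay\le z\})\le M_0\|(Ax-z)_+\|$$
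whenever the system $Ay\le z$ is solvable. Passing to a face by means of this inequality is a usual device in the study of quadratic systems, see for instance [Luo/Sturm]. We also need two elementary facts.

**(F1)** Let $\ell,v$ be linear forms with $v\ge0$ on a polyhedral cone $T$. If $\ell+cv$ takes a negative value on $T$ for every $c>0$, then some generator $\xi$ of $T$ satisfies $v(\xi)=0$ and $\ell(\xi)<0$.

**(F2)** A polyhedral cone $G\ne\{0\}$ is a finite union of cones $\mathbf R^+P'$, where $P'\subset G$ is a polytope with $0\notin P'$ and $\dim P'<\dim G$. These polytopes can be taken in any given neighborhood of $0$. It suffices to intersect $G$ with the facets of a small cube centered at $0$.

**2.1 LEMMA.** *Let $T$ be a polyhedral cone, let $\Phi:\mathbf R^n\to\mathbf R^m$ be of class $C^1$ with $\Phi(0)=0$, and set $L=\Phi'(0)$. Suppose that $\Phi$ descends on $T$ and that no $\xi\in T$ satisfies $L\xi<0$. Then there are a face $G$ of $T$ and $\lambda\in\mathbf R^m_+\setminus\{0\}$ such that $\lambda L=0$ on $G$ and $\Phi$ descends on $G$.*

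PROOF: By separation there is $\lambda^0\ge0$ with $\sum\lambda^0_i=1$ and $\lambda^0L\ge0$ on $T$. Let $x\in T$ be a descent point and set $\mathbf 1=(1,\dots,1)$. Let $s$ be the largest number for which the system
$$y\in T,\qquad Ly\le Lx-s\mathbf 1$$
is solvable. This linear program has a solution, and $0\le s\le\lambda^0Lx$. By Hoffman's inequality we can choose $y$ with $\|y-x\|\le M_0s$, where $M_0$ does not depend on $x$. Hence $y\to0$ as $x\to0$, and for $x$ near $0$
$$\Phi(y)\le\Phi(x)-s\mathbf 1+o(s)\le\Phi(x)<0.$$
By maximality of $s$, no $y'\in T$ satisfies $Ly'<Ly$. By separation, $y$ minimizes $\lambda L$ on $T$ for some $\lambda\in\mathbf R^m_+\setminus\{0\}$. Since $T$ is a cone, $T\cap\ker\lambda L$ is a face containing $y$. As $T$ has finitely many faces, the result follows. $\square$

An *arc* in a set $P$ is a polynomial mapping $t\mapsto\theta(t)$ with $\theta(t)\in P$ for small $t\ge0$. Along an arc, a polynomial $p$ is called *negative* if $p(\theta(t))<0$ for small $t>0$. We denote by $\operatorname{ord}p$ the order of $p(\theta(t))$ at $t=0$, which is $+\infty$ for the zero function.

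The next lemma is the known result for quadratic programs.

**2.2 LEMMA.** *If a polynomial $p$ of degree at most $2$, with $p(0)=0$, descends on a polyhedral cone $T$, then $p$ is negative along some arc $t\xi$ with $\xi\in T$.*

PROOF: This is clear if the linear part of $p$ takes a negative value on $T$. Otherwise, by Lemma 2.1, $p$ takes a negative value on a face where it is homogeneous. $\square$

The two following lemmas are proved in the same way. Either we write down the required arc, or we show that the hypothesis still holds on a polytope of smaller dimension. In both proofs, a subscript $1$, $2$ or $3$ on a polynomial denotes its homogeneous component of that degree.

**2.3 LEMMA.** *Let $P$ be a polytope, $q$ a polynomial of degree at most $2$ which is nonnegative on $P$, and $r$ a polynomial of degree at most $\delta\in\{2,3\}$. Suppose that*

**(A)** *for every $c>0$, $r+cq$ takes a negative value on $P$.*

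*Then there is an arc in $P$, of degree at most $\delta-1$, along which $r$ is negative, $\operatorname{ord}r\le2\delta-3$ and $\operatorname{ord}r<\operatorname{ord}q$.*

PROOF: We argue by induction on $\delta$ and, for fixed $\delta$, on $\dim P$. The points given by (A) for $c=1,2,\dots$ have a cluster point $\theta_0$, with $q(\theta_0)=0$ and $r(\theta_0)\le0$. If $r(\theta_0)<0$ we take the constant arc. This covers $\dim P=0$.

Otherwise we translate $\theta_0$ to $0$ and set $T=\mathbf R^+P$. Then $q_1\ge0$ on $T$, and $r+cq$ descends on $T$ for every $c$. If $r_1+cq_1$ takes a negative value on $T$ for every $c$, then (F1) gives a suitable arc $t\xi$.

If not, Lemma 2.1 applies to $r+cq$ for all large $c$, and the same face $G$ occurs for infinitely many integers $c$. Hence $r_1=q_1=0$ on $G$. By (F2) there is a polytope $P'\subset G\cap P$, with $0\notin P'$ and $\dim P'<\dim P$, such that $r+cq$ descends on $\mathbf R^+P'$ for arbitrarily large $c$. Since $q\ge0$, it does so for every $c$.

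Suppose first that $(r_2,q)$ satisfies (A) on $P'$. If $\delta=2$, then $r=r_2$ on $P'$ and we use the induction on the dimension. If $\delta=3$, the case $\delta=2$ gives an arc $\sigma$ in $P'$, of degree at most $1$, along which $r_2$ is negative of order $j\le1$ and $\operatorname{ord}q>j$. For $\theta(t)=\varepsilon t\sigma(t)$ we have
$$r(\theta)=\varepsilon^2t^2\,[r_2(\sigma)+\varepsilon t\,r_3(\sigma)],\qquad q(\theta)=\varepsilon^2t^2q(\sigma).$$
For small $\varepsilon>0$, $r$ is negative of order $j+2$ along $\theta$, and this arc has the required properties.

In the remaining case $r_2+cq\ge0$ on $P'$ for all large $c$. For such a $c$, take a descent point $\tau\sigma$ of $r+cq$ with $\sigma\in P'$ and $0<\tau<1$. Then
$$(r_2+cq)(\sigma)+\tau r_3(\sigma)<0.$$
Thus $r_3(\sigma)<0$, and the inequality persists with $\tau$ replaced by $1$. So $(r,q)$ satisfies (A) on $P'$, and we conclude by induction. $\square$

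**2.4 LEMMA.** *Let $P$ be a polytope, $v$ an affine function which is nonnegative on $P$, and $p,q$ polynomials with $\deg p\le2$ and $\deg q\le\delta\in\{1,2\}$. Suppose that*

**(B)** *for every $c>0$ there is $\theta\in P$ with $p(\theta)<0$ and $q(\theta)+cv(\theta)<0$.*

*Then there is an arc in $P$, of degree at most $\delta+1$, along which $p$ and $q$ are negative and*
$$\operatorname{ord}p\le2\delta,\qquad\operatorname{ord}q\le\delta,\qquad\operatorname{ord}q<\operatorname{ord}v.$$

PROOF: We use the same double induction. Choose points $\theta_c$ as in (B) which converge along a sequence $c\to\infty$, and translate their limit to $0$. Then $v(0)=0$, $p(0)\le0$ and $q(0)\le0$. Set $T=\mathbf R^+P$.

Suppose $p(0)<0$. By Hoffman's inequality there is $\theta'\in P$ with $v(\theta')=0$ and $\|\theta'-\theta_c\|\le M_0v(\theta_c)$. For large $c$ we have $p(\theta')<0$ and $q(\theta')\le q(\theta_c)+cv(\theta_c)<0$, so the constant arc $\theta'$ is suitable. This covers $\dim P=0$.

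If $p(0)=0$ and $q(0)<0$, we use Lemma 2.2. We may therefore suppose $p(0)=q(0)=0$. Then $(p,q+cv)$ descends on $T$ for every $c$.

Suppose that for every $c$ some $\xi\in T$ satisfies $p_1(\xi)<0$ and $(q_1+cv)(\xi)<0$. Applying (F1) to $T\cap\{p_1\le0\}$ we get $\xi_0\in T$ with
$$p_1(\xi_0)\le0,\qquad v(\xi_0)=0,\qquad q_1(\xi_0)<0.$$
Choose $\xi_1\in T$ with $p_1(\xi_1)<-|p_2(\xi_0)|$. Along $t\xi_0+t^2\xi_1$, $p$ is negative of order at most $2$, $q$ is negative of order $1$, and $\operatorname{ord}v\ge2$.

Otherwise Lemma 2.1 applies for all large $c$. We obtain a face $G$ of $T$ on which $(p,q+cv)$ descends for every $c$ and on which, for infinitely many integers $c$,
$$\lambda_cp_1+\mu_c(q_1+cv)=0,\qquad(\lambda_c,\mu_c)\in\mathbf R^2_+\setminus\{0\}.\tag{2.1}$$

*First case: $p_1=0$ on $G$.* By (F2), choose a polytope $P'\subset G\cap P$, with $0\notin P'$ and $\dim P'<\dim P$, such that $(p,q+cv)$ descends on $\mathbf R^+P'$ for every $c$.

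Suppose that $(p,q_1,v)$ satisfies (B) on $P'$. If $\delta=1$ we use the induction on the dimension. If $\delta=2$, let $\sigma$ be the arc in $P'$ given for $(p,q_1,v)$ by the case $\delta=1$. For $\theta(t)=\varepsilon t\sigma(t)$ we have
$$p(\theta)=\varepsilon^2t^2p(\sigma),\qquad q(\theta)=\varepsilon t\,[q_1(\sigma)+\varepsilon t\,q_2(\sigma)],\qquad v(\theta)=\varepsilon t\,v(\sigma).$$
Since $q_1$ has order at most $1$ along $\sigma$, the arc $\theta$ is suitable for small $\varepsilon>0$.

If $(p,q_1,v)$ does not satisfy (B) on $P'$, then for large $c$ we have $q_1+cv\ge0$ on $P'\cap\{p<0\}$. Take a descent point $\tau\sigma$ of $(p,q+cv)$ with $\sigma\in P'$ and $0<\tau<1$. Then
$$p(\sigma)<0,\qquad(q_1+cv)(\sigma)+\tau q_2(\sigma)<0.$$
Hence $q_2(\sigma)<0$ and $(q+cv)(\sigma)<0$. So $(p,q,v)$ satisfies (B) on $P'$, and we conclude by induction.

*Second case: $p_1$ does not vanish identically on $G$.* Then $\mu_c>0$ in (2.1). Using two values of $c$ we get $v=\gamma p_1$ and $q_1=\beta p_1$ on $G$, for some constants $\gamma,\beta$. Moreover $\beta+c\gamma\le0$ for arbitrarily large $c$, so $\gamma\le0$. If $\gamma=0$, a descent point in $G\cap P$ gives a constant arc. Otherwise we multiply $v$ by a positive constant and obtain, on $G$,
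$$p=-v+p_2,\qquad q+cv=(c-\beta)v+q_2.$$
The face $G_0=G\cap\{v=0\}$ has smaller dimension than $G$.

Fix $c>\beta+1$ and let $\xi\in G$ be a descent point of $(p,q+cv)$. Choose $\xi'\in G_0$ with $\|\xi'-\xi\|\le M_0v(\xi)$. If $\xi$ is close enough to $0$, then $p_2$ and $q_2$ change by at most $v(\xi)$ between $\xi$ and $\xi'$. Therefore
$$p_2(\xi')<2v(\xi),\qquad q_2(\xi')<-(c-\beta-1)v(\xi)\le0.$$
As $c$ is arbitrarily large, for every $\varepsilon>0$ the homogeneous system
$$q_2(\sigma)<0,\qquad p_2(\sigma)<\varepsilon|q_2(\sigma)|\tag{2.2}$$
has a solution in $G_0$. By (F2) there is a polytope $P'\subset G_0$, with $\dim P'<\dim G_0$, which contains a solution for every $\varepsilon$.

Choose $\xi_1\in G$ with $v(\xi_1)=1$ and set $P''=P'+[0,\eta_0]\xi_1$. We replace $P'$ by a small positive multiple and take $\eta_0>0$ small. Then $P''\subset P$, and the derivatives of $p_2$ and $q_2$ in the direction $\xi_1$ have modulus at most $1/2$ on $P''$.

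Let $\sigma\in P'$ satisfy (2.2), and set $\eta=2\varepsilon|q_2(\sigma)|$ and $\theta=\sigma+\eta\xi_1$. Given $c$, we have for small enough $\varepsilon$ that $\theta\in P''$ and
$$p(\theta)\le-\eta+p_2(\sigma)+\frac\eta2<0,\qquad(q+cv)(\theta)\le q_2(\sigma)+\Big(c+|\beta|+\frac12\Big)\eta<0.$$
Thus (B) holds on $P''$. Since $\dim P''\le\dim G_0<\dim P$, we conclude by induction. $\square$

**3. Sufficient optimality conditions.** We begin with problems which have no affine objective.

**3.1 THEOREM.** *Let $f$ be one quadratic function, one cubic function, or a pair of quadratic functions, with $f(0)=0$. Suppose that $f$ descends on a polyhedral cone $T$. Then there are $\gamma>0$, a subspace $V$ of dimension at most $1$, $3$ or $4$ respectively, and nonzero points $x\in T\cap V$ tending to $0$ such that*
$$\max_if_i(x)\le-\gamma\|x\|^6.\tag{3.1}$$

PROOF: If all the $f_i$ are negative along a half-line of $T$, the conclusion holds with $\dim V=1$. By Lemma 2.2 this settles the case of one quadratic function. In the other cases we suppose that there is no such half-line, so that Lemma 2.1 applies.

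*One cubic function.* Write $f=L+Q+K$, with homogeneous terms of degrees $1,2,3$. By Lemma 2.1 and (F2), $f$ descends on a cone $\mathbf R^+P\subset T$, where $P$ is a polytope, $0\notin P$ and $L=0$ on $P$. We have $Q\ge0$ on $P$, since otherwise there would be a descent half-line.

A descent point $\tau\theta$, with $\theta\in P$, satisfies $K(\theta)+\tau^{-1}Q(\theta)<0$. Hence $(K,Q)$ satisfies (A). Let $\theta$ be the arc given by Lemma 2.3 and set $x(t)=Mt\theta(t)$. Then
$$f(x(t))=M^2t^2\,[Q(\theta)+MtK(\theta)].$$
For large $M$ this is negative, of order $3+\operatorname{ord}K\le6$. As $\theta(0)\ne0$, we get (3.1). The arc $x$ has degree at most $3$ and $x(0)=0$, so it lies in a subspace of dimension at most $3$.

*Two quadratic functions.* Write $f_i=L_i+Q_i$. In the same way, $f$ descends on a cone $\mathbf R^+P\subset T$, where $0\notin P$ and a nontrivial nonnegative combination of $L_1,L_2$ vanishes on $P$. After cutting $P$ along the hyperplanes $L_i=0$, we may suppose that each $L_i$ has constant sign on $P$. We may also exchange the $f_i$ and multiply them by positive constants. This leaves three cases.

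(a) *On $P$, $L_1=0$ and $L_2\le0$, and $L_2$ is not identically zero.* Then $Q_1<0$ at some point of $P$, and hence at a nearby point where $L_2<0$. This gives a descent half-line, which was excluded.

(b) *On $P$, $L_1=0$ and $v=L_2\ge0$.* The descent points show that $(Q_1,Q_2,v)$ satisfies (B). Let $\theta$ be the arc given by Lemma 2.4 and set $x(t)=Mt\theta(t)$. Then
$$f_1(x(t))=M^2t^2Q_1(\theta),\qquad f_2(x(t))=Mt\,[v(\theta)+MtQ_2(\theta)].$$
For large $M$ these are negative, of orders at most $6$ and $4$ respectively.

(c) *On $P$, $v=L_2=-L_1\ge0$, and $v$ is not identically zero.* Set $p=Q_1+Q_2$, which equals $f_1+f_2$ on $\mathbf R^+P$, and $q=Q_2$. Then $(p,q,v)$ satisfies (B). Let $\theta$ be the arc given by Lemma 2.4.

We may suppose $v(\theta(t))>0$ for small $t>0$. Indeed, otherwise the arc contains a point $\theta_0\in P$ where $p<0$, $q<0$ and $v=0$. We then replace it by $\theta_0+t(\theta_1-\theta_0)$, where $\theta_1\in P$ and $v(\theta_1)>0$.

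Choose $\varepsilon>0$ such that $p(\theta(t))\le-2\varepsilon t^4$ for small $t$, and set
$$\tau(t)=\frac{v(\theta(t))}{-q(\theta(t))-\varepsilon t^4},\qquad x(t)=\tau(t)\theta(t).$$
Since $\operatorname{ord}q\le2$ and $\operatorname{ord}v>\operatorname{ord}q$, we have $0<\tau=O(t)$. Moreover
$$f_2(x)=-\varepsilon t^4\tau^2,\qquad f_1(x)=\tau^2\,[p(\theta)+\varepsilon t^4]\le-\varepsilon t^4\tau^2,$$
which gives (3.1).

In cases (b) and (c) the points $x(t)$ lie in the span of the coefficients of $\theta$, of which there are at most four. $\square$

Thus, for a cubic function on a polyhedron, a point which is not a local minimum always admits a descent arc of degree at most three. Without constraints it admits a descent half-line or a descent parabola [Ahmadi/Zhang, Th. 3.1, Rem. 3.2], so a plane suffices. One dimension is also saved for two quadratic functions.

**3.2 PROPOSITION.** *If a pair $f$ of quadratic functions with $f(0)=0$ descends on $\mathbf R^n$, then it descends on a subspace of dimension at most $3$.*

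PROOF: Write $f_i=L_i+Q_i$. A line suffices if $L_1,L_2$ are both negative somewhere, or if both are zero. If $L_1=0$ and $L_2\ne0$, choose $\xi$ with $Q_1(\xi)<0$ and $L_2(\xi)\ne0$, and use $\xi$ or $-\xi$. The case $L_2=0$ is symmetric.

Otherwise, after multiplying the $f_i$ by positive constants,
$$f_1=U+(s-R),\qquad f_2=U-(s-R),$$
where $s$ is a nonzero linear form and $U,R$ are quadratic forms. The descent points are those where $|s-R|<-U$.

Let $H=\ker s$, fix $\zeta$ with $s(\zeta)=1$, and write $x=h+s\zeta$ with $h\in H$. For small $h$, the equation $s=R(h+s\zeta)$ has a solution $s=R(h)(1+O(\|h\|))$. It is enough to find points $h\to0$, in a subspace of $H$ of dimension at most $2$, such that $U(h+s\zeta)<0$ for this value of $s$.

If $U(h_0)<0$ for some $h_0\in H$, we take $h=th_0$. Otherwise $H=E\oplus W$, where $E$ is the kernel of $U|_H$ and $U$ is positive definite on $W$. Choosing $\zeta$ to be $U$-orthogonal to $W$, we have
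$$U(y+w+s\zeta)=U(w)+s\beta(y)+\gamma s^2\qquad(y\in E,\ w\in W),$$
where $\beta$ is linear. We denote also by $R$ the bilinear form associated with $R$.

Suppose that $R$ is not identically zero on $E$. If $\beta\ne0$, the odd polynomial $R\beta$ is negative at some $y\in E$, and we take $h=ty$. If $\beta=0$, then $\gamma<0$, because $U$ takes negative values. We then take $h=ty$ with $R(y)\ne0$.

Suppose that $R=0$ on $E$, $\beta\ne0$ and $R(E,W)\ne\{0\}$. Choose $y,w$ with $\beta(y)R(y,w)<0$ and take $h=ty+\varepsilon t^2w$. Then
$$U(h+s\zeta)=t^4\,[\varepsilon^2U(w)+2\varepsilon\beta(y)R(y,w)]+O(t^5),$$
and the bracket is negative for small $\varepsilon>0$.

It remains to exclude the case where $R=0$ on $E$ and either $\beta=0$ or $R(E,W)=\{0\}$. At descent points $x\to0$ we have $s\ne0$, and both $\|w\|^2$ and $|U(x)|$ are $O(|s|\,\|x\|)$. Hence $|s|\le|R(h)|+O(|s|\,\|x\|)$.

If $R(E,W)=\{0\}$, then $R(h)=O(\|w\|^2)$. If $\beta=0$, then $\|w\|=O(|s|)$ and $R(h)=O(\|w\|\,\|x\|)$. In both cases $|s|=O(|s|\,\|x\|)$, a contradiction. $\square$

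**3.3 COROLLARY.** *If $e(d)\le2$, then $\kappa_n(d,b)\le\kappa$, with $\kappa$ as in Theorem 1.1, and the equivalence in Theorem 1.2 holds.*

PROOF: The condition of Theorem 1.2 is clearly necessary. Suppose that $f$ descends on the tangent cone $T$. We must find descent points in a subspace of the stated dimension, and points satisfying (3.1).

If $e(d)=0$, a half-line does both. If $a=0$, we use Theorem 3.1. When moreover $b=0$, the bounds $2$ and $3$ come from [Ahmadi/Zhang] and Proposition 3.2.

Let $a\ge1$ and $e(d)\ge1$. Write $f=(\varphi,\ell)$, where $\ell$ consists of the components with $d_i=1$. There is $\xi\in T$ with $\ell(\xi)<0$, and $\varphi$ descends on $T\cap\{\ell\le0\}$. Let $V$ and $x$ be given by Theorem 3.1 for $\varphi$ on this cone. Since $\varphi$ is locally Lipschitz, for small $\varepsilon>0$ the points
$$x+\varepsilon\|x\|^6\xi\in T\cap(V+\mathbf R\xi)$$
satisfy (3.1) for $f$, with a smaller $\gamma$. This proves the equivalence, and gives the bounds $2$, $4$, $5$ for the three rows.

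Finally let $a=1$, $b=0$ and $e(d)=2$. If $\ell$ is not zero on $V$, we can choose $\xi\in V$, and we get the bounds $3$ and $4$. Otherwise $\varphi$ descends on the space $\ker\ell$. It then descends on a subspace $V'\subset\ker\ell$ of dimension at most $2$ or $3$ respectively, and $f$ descends on $V'+\mathbf R\xi$. $\square$

**4. Sharpness of the conditions.** We call a problem in $\mathbf R^n$ *tight* if $0$ is a local weak minimum in dimension $n-1$ but is not a local weak minimum. A tight problem shows that $\kappa_n=n$ for its type.

The number $\kappa_n(d,b)$ is nondecreasing in $b$ and in each $d_i$. It is nondecreasing in $n$, as one sees by adding unused variables. It also does not decrease when an objective is added. Indeed, if $f$ descends, then so does $(f,x_j)$ or $(f,-x_j)$ for some coordinate $x_j$, and no new descent points appear.

A problem is tight as soon as it has feasible descent points tending to $0$ and all such points satisfy
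$$x_n\ne0,\qquad x_{i+1}=o(x_i)\quad(1\le i<n).\tag{4.1}$$
Indeed, in a nontrivial linear relation between the $x_i$, the first nonzero term would dominate the others.

**4.1 EXAMPLE.** Each of the following problems satisfies (4.1).

(a) In $\mathbf R^2$, take $f=(x_2-x_1^2,\,-x_2)$, or Peano's function in the form $f=x_2^2-x_1^2x_2$. The descent points are given by $0<x_2<x_1^2$.

(b) In $\mathbf R^3$, take $f=x_3^2-x_1x_2x_3+x_2^3$ with the constraint $x_2\ge0$. It is negative along $(3t,t^2,t^3)$. At a feasible descent point, $0<|x_3|<|x_1|x_2$, and then $x_2<x_1^2$. Hence $-f\le|x_1x_2x_3|\le x_1^6$.

(c) In $\mathbf R^3$, take $f_{1,2}=x_2^2-x_1x_3\pm(x_3-x_1x_2)$. Both are negative along $(2t,t^2,2t^3)$. At a descent point, $x_2^2+|x_3-x_1x_2|<x_1x_3$. Near $0$ this gives $x_3\ne0$, $x_3\sim x_1x_2$ and $|x_2|<2x_1^2$.

(d) In $\mathbf R^4$, take
$$f_1=x_3^2-x_2x_4,\qquad f_2=x_4-x_1x_3+x_2^2,$$
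with the constraint $x_4\ge0$. Both are negative along $(4t,t^2,t^3,2t^4)$. At a feasible descent point, $x_2>0$ and $0<x_4<|x_1x_3|$. It follows that $|x_3|<|x_1|x_2$, and then $x_2<x_1^2$. Hence $-f_1\le x_2x_4\le x_1^6$.

(e) In (b) and (d), the constraint $x_j\ge0$ can be replaced by the objective $-x_j$ without changing the descent points. In either version we can add a variable $x_{n+1}$, add $x_{n+1}$ to the first objective $f_1$, and introduce the objective $-x_{n+1}$. The descent points are then the former ones together with $0<x_{n+1}<-f_1$. The bounds above give $f_1=o(x_n)$ at these points, so (4.1) still holds.

By monotonicity these problems give all the lower bounds in Theorem 1.1 (ii). Problems (b) and (d) also show that the exponent $6$ cannot be lowered.

If $e(d)\ge3$, then $d$ has an entry at least $4$, or an entry $3$ and another entry at least $2$, or three entries $2$. The first two cases are settled by chains of equations like those used for Łojasiewicz exponents, see [Kollár].

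**4.2 EXAMPLE.** Let $n\ge2$. The quartic function
$$f=\sum_{i=1}^{n-1}(x_{i+1}-x_1x_i)^2-x_n^4$$
is negative along $(t,t^2,\dots,t^n)$.

For the degrees $(3,2)$, set $h=x_2-x_1^2$, $f_2=-h$ and
$$\begin{aligned}f_1&=h+\sum_{i=2}^{n-1}(x_{i+1}^2-2x_1x_ix_{i+1}+x_2x_i^2)-x_n^3\\&=h\Big(1+\sum_{i=2}^{n-1}x_i^2\Big)+\sum_{i=2}^{n-1}(x_{i+1}-x_1x_i)^2-x_n^3.\end{aligned}$$
We get descent points from $(t,t^2,\dots,t^n)$, $t>0$, by increasing $x_2$ slightly.

In both problems, descent points tending to $0$ satisfy $x_n\ne0$ and $x_{i+1}-x_1x_i=o(x_n)$. Hence $x_i=x_1^i+o(x_n)$, and so $x_i\sim x_1^i$ for all $i$. Thus (4.1) holds, and $\max_if_i\ge-M\|x\|^{3n}$ near $0$ for some $M$.

The remaining case needs another construction. We shall reduce the problem to a pencil $A+\omega^2B$ of quadratic forms. Its partial minimum is a rational function of $\omega$ with non-real poles, and we make this function vanish to a high order at $\omega=0$.

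**4.3 THEOREM.** *For every $n\ge4$ there are three quadratic functions $f_1,f_2,f_3$ on $\mathbf R^n$, vanishing at $0$, with $f_1'(0)$ and $f_2'(0)$ linearly independent, such that:*

- *(i) $f$ descends on $\mathbf R^n$;*
- *(ii) no hyperplane contains a sequence of points $x\to0$ with $f(x)\le0$ and $f(x)\ne0$;*
- *(iii) $\max_if_i(x)\ge-M\|x\|^{2n+3}$ near $0$, for some $M$.*

PROOF: Let $N=n-4$ and denote the coordinates by $(z,u,w,v,y_1,\dots,y_N)$. Set $\Pi(\sigma)=\prod_{j=1}^N(1+j^2\sigma)$ and expand into partial fractions:
$$\frac{\sigma^{N+2}}{\Pi(\sigma)}=\sum_{j=1}^N\frac{\rho_j}{1+j^2\sigma}-(\pi_0+\pi_1\sigma+\pi_2\sigma^2).\tag{4.2}$$
The $\rho_j$ are nonzero. Write $\rho_j=c_j\gamma_j$ with $\gamma_j=\pm j$ and $c_j>0$. We define the quadratic forms
$$\begin{aligned}A&=\sum_jc_j\,[y_j^2-2y_j(u+\gamma_jw)+u^2]+u^2-2zw+2\pi_0uw+2\pi_1vw,\\B&=z^2+\sum_jc_jj^2y_j^2+2\pi_2vw,\\g&=w^2-uv,\end{aligned}$$
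and we set
$$h_1=A+v,\qquad h_2=B-u,\qquad f=(g+h_1,\ g+h_2,\ g-h_1-h_2).$$

For $u,v>0$ we put
$$\sigma=\frac vu,\qquad\omega=\frac wu,\qquad\phi_j=\frac{1+\gamma_j\omega}{1+j^2\sigma},\qquad\Lambda(\sigma)=\frac1\sigma+\sum_j\frac{c_jj^2}{1+j^2\sigma}.$$
Then $g=-u^2(\sigma-\omega^2)$ and $h_1+\sigma h_2=A+\sigma B$. We complete the squares in $y_j$ and $z$, noting that
$$1-\frac{(1+\gamma_j\omega)^2}{1+j^2\sigma}=\frac{j^2(\sigma-\omega^2)-2\gamma_j\omega}{1+j^2\sigma}.$$
With (4.2) this gives
$$\frac{A+\sigma B}{u^2}=\sum_jc_j(1+j^2\sigma)\Big(\frac{y_j}u-\phi_j\Big)^2+\sigma\Big(\frac zu-\frac\omega\sigma\Big)^2+(\sigma-\omega^2)\Lambda(\sigma)-\frac{2\omega\sigma^{N+2}}{\Pi(\sigma)}.\tag{4.3}$$

(i) Let $\omega>0$ be small. The sum of the last two terms of (4.3) is negative for $\sigma=\omega^2$ and positive for $\sigma=2\omega^2$. Choose $\sigma$ between these values such that it vanishes, and set
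$$\theta=(\omega/\sigma,\,1,\,\omega,\,\sigma,\,\phi_1,\dots,\phi_N).$$
Then $A(\theta)+\sigma B(\theta)=0$ and $g(\theta)<0$. As $\omega\to0$, $\|\theta\|$ is of order $\omega^{-1}$, and $B(\theta)$ is positive of order $\omega^{-2}$. The point $x=\theta/B(\theta)$ therefore tends to $0$. It satisfies $h_1(x)=h_2(x)=0$, so $f_i(x)=g(x)<0$ for each $i$.

(ii) Consider points $x\to0$ with $f(x)\le0$ and $f(x)\ne0$. Since $\sum f_i=3g$, we have $g<0$. Moreover $h_1\le|g|$, $h_2\le|g|$ and $h_1+h_2\ge-|g|$, so that $|h_i|\le2|g|$.

Set $s=|u|+|v|$. As $uv>w^2$, we have $s>0$, $|w|\le s$ and $|g|\le s^2$. The bounds on $h_1$ and $h_2$ give
$$v+\sum_jc_jy_j^2=O(s\|x\|),\qquad z^2+\sum_jc_jj^2y_j^2-u=O(s^2).\tag{4.4}$$
If $u$ and $v$ were negative, the second relation would give $u=O(s^2)$ and $\|x\|=O(s)$. The first would then give $v=O(s^2)$, whence $s=O(s^2)$, which is impossible. So $u,v>0$ near $0$, and the first relation shows that $\sigma\to0$. Also $\omega^2<\sigma$.

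For small $\sigma$ we have
$$A+\sigma B=h_1+\sigma h_2\le(1+\sigma)|g|\le u^2\,\frac{\sigma-\omega^2}{2\sigma}.$$
Since $\Lambda\ge1/\sigma$, (4.3) yields
$$\sum_jc_j\Big(\frac{y_j}u-\phi_j\Big)^2+\sigma\Big(\frac zu-\frac\omega\sigma\Big)^2+\frac{\sigma-\omega^2}{2\sigma}\le\frac{2\omega\sigma^{N+2}}{\Pi(\sigma)}.$$
Hence $\omega>0$ and $\sigma\sim\omega^2$. It follows that
$$\sigma=\omega^2+O(\omega^{2N+7}),\qquad\frac{y_j}u=\frac{1+\gamma_j\omega}{1+\gamma_j^2\omega^2}+O(\omega^{N+5/2}),\qquad\frac zu\sim\frac1\omega.\tag{4.5}$$

Suppose that a sequence of such points satisfies a linear relation
$$\alpha z+\beta_0u+\beta_1w+\beta_2v+\sum_j\eta_jy_j=0.$$
We divide by $u$. Since $z/u$ is the only unbounded ratio, $\alpha=0$. By (4.5), the rational function
$$\beta_0+\beta_1\omega+\beta_2\omega^2+\sum_j\eta_j\frac{1+\gamma_j\omega}{1+\gamma_j^2\omega^2}$$
is $O(\omega^{N+5/2})$ along a sequence $\omega\to0^+$. Its Taylor coefficients of orders $0,\dots,N+2$ therefore vanish. Now
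$$\frac{1+\gamma\omega}{1+\gamma^2\omega^2}=\sum_{r\ge0}(-1)^{\lfloor r/2\rfloor}\gamma^r\omega^r,$$
so $\sum_j\eta_j\gamma_j^r=0$ for $r=3,\dots,N+2$. The $\gamma_j$ are distinct and nonzero, and this Vandermonde system gives $\eta_j=0$ for all $j$. Then $\beta_0=\beta_1=\beta_2=0$, and the relation is trivial.

(iii) At descent points, (4.4) and (4.5) give $z^2\sim u$ and $z\sim u/\omega$. Hence $u\sim\omega^2$ and $z\sim\omega$. Therefore
$$-\max_if_i\le|g|=u^2(\sigma-\omega^2)=O(\omega^{2N+11})=O(\|x\|^{2n+3}).\qquad\square$$

For three quadratic functions and $n=2,3$, we use Example 4.1 (a), (c) and monotonicity. This completes the proof of Theorem 1.1. The estimates in Example 4.2 and Theorem 4.3 (iii) remain true when objectives are added, so the last assertion of Theorem 1.2 is proved as well.

**5. Nonlinear constraints and Banach spaces.** Let $S=\{x\in\Omega\mid g(x)\le0\}$, where $g$ is now any polynomial mapping. Local weak minimality in dimension $k$ is defined as before, with $S$ in place of $\Omega$. The regularity assumption below follows from the condition $H_{x_0}\ne\emptyset$ of [Malivert]. Nonlinear equality constraints are not covered.

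**5.1 COROLLARY.** *Let $x_0\in S$. Suppose that some $h\in\Omega-x_0$ satisfies $g_j'(x_0)\cdot h<0$ for every active constraint. Let $d$ consist of degree bounds for the objectives and the active constraints. If $e(d)\le2$, then $x_0$ is a local weak minimum on $S$ as soon as it is one in dimension $5$. For one quadratic objective and one quadratic constraint, dimension $4$ suffices.*

PROOF: Take $x_0=0$ and $f(0)=0$, and delete the inactive constraints. Let $x\in S$ be near $0$ with $f(x)<0$. For small $\varepsilon>0$, the point $x+\varepsilon h$ belongs to $\Omega$ and satisfies $f<0$ and $g<0$. So if $f$ descends on $S$, then $(f,g)$ descends on $\Omega$. By Theorem 1.1 it descends on a section of the stated dimension, and its descent points in $\Omega$ belong to $S$. $\square$

**5.2 REMARK.** Nothing similar holds with two quadratic constraints. With the functions of Theorem 4.3, minimize $f_3$ subject to $f_1\le0$ and $f_2\le0$. The constraint gradients at $0$ are linearly independent. The origin is a local minimum on every hyperplane through it, but it is not a local minimum.

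Finally, when $e(d)=2$ the assumption of finite dimension cannot be removed.

**5.3 PROPOSITION.** *On every infinite dimensional real Banach space there are a continuous cubic function and a pair of continuous quadratic functions for each of which $0$ is a local weak minimum on every finite dimensional subspace, but is not a local weak minimum.*

PROOF: By Mazur's theorem there is a normalized basic sequence $(\xi_j)_{j\ge0}$. Extending its coordinate functionals, we get a bounded sequence of continuous linear forms $\psi_j$ with $\psi_i(\xi_j)=\delta_{ij}$. Set
$$U=\sum_{j\ge1}64^{-j}\psi_j^2,\qquad R=\sum_{j\ge1}4^{-j}\psi_j^2,\qquad K=\sum_{j\ge1}4^{-j}\psi_j^3.$$
The nonnegative forms $U$ and $R$ have the same kernel. On a finite dimensional subspace $V$ we therefore have $R\le M_VU$ for some constant $M_V$.

The cubic function $U-K$ is negative at $2^{-j}\xi_j$ for $j\ge1$. It is nonnegative near $0$ in $V$, because $K=O(\|x\|R)$.

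The functions $f_{1,2}=U-\psi_0^2\pm(\psi_0-R)$ are both negative at $t\xi_j+4^{-j}t^2\xi_0$ for $t=2^{1-j}$, $j\ge1$. At a descent point in $V$ we have $U+|\psi_0-R|<\psi_0^2$. Hence $0<|\psi_0|\le(M_V+1)\psi_0^2$, which is impossible near $0$. $\square$

**5.4 REMARK.** The cubic example is of a classical kind. If $(\xi_j)_{j\ge1}$ is an orthonormal basis of a Hilbert space, it has zero derivative at $0$ and a positive second derivative in every nonzero direction. It then satisfies conditions (4.1) and (4.2) of [Malivert], the second being read for $h\ne0$. Reflexivity alone is therefore not enough for Proposition 4.3 of that paper.
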